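# The Minimax Risk of Differentially Private ERM for All Privacy Parameters and All $\ell_q$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the optimal excess empirical risk of $(\epsilon,\delta)$-differentially private convex Lipschitz optimization. The result holds for every sample size $n$, dimension $p$, $\epsilon\ge0$, $\delta\in[0,1)$ and norm $\ell_q$ with $1\le q\le\infty$, with or without constraints. The known lower bound $\Omega(\sqrt{p\log(1/\delta)}/(n\epsilon))$ applies only to small $\epsilon$ and $\delta$, and does not match the known algorithms in general $\ell_q$ geometry.

Our lower bound uses a two-level fingerprinting code and an embedding of many codes into one optimization problem. Our upper bounds use mirror descent with iterate-dependent noise and a mechanism that samples from sublevel sets.

## 1 Introduction

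Differential privacy (DP; Dwork et al., 2006) limits what a trained model reveals about one record. Convex empirical risk minimization (ERM) is the basic problem on which its cost is measured. Given $\mathcal D=(d_1,\dots,d_n)$, a private algorithm must approximately minimize

$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;d_i),\qquad \theta\in\mathbb R^p .$$

Suppose the losses are 1-Lipschitz and the minimizers lie in a set of diameter 1. In Euclidean geometry, Bassily et al. (2014) proved an excess risk lower bound of order $\min\{1,\sqrt p/(n\epsilon)\}$. Theorem 3.4 of *Tight lower bounds for Differentially Private ERM*, cited below as [TLB], raises this to

$$\Omega\Big(\min\Big\{1,\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}\Big\}\Big)\qquad\text{for }\epsilon\le1,\quad 2^{-O(n)}<\delta<o(1/n),\tag{1}$$

including in the unconstrained case. Lee et al. (2024) state the same bound for every $\ell_q$ norm.

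Three gaps remain. First, (1) says nothing when $\epsilon>1$ or $\delta\ge1/n$, and its group privacy argument needs $\delta\le n^{-1-\Omega(1)}$. Second, (1) cannot hold throughout its stated range, because pure DP does better when $\log(1/\delta)\gg p$. Third, it does not match the known upper bounds for $q=1$ or $q>2$. Gopi et al. (2023) pose both of these cases as open.

### 1.1 Our contributions

Let $\mathcal R$ be the minimax expected excess empirical risk (Definition 2.2), and let $q^*=q/(q-1)$. For $\delta>0$ put

$$\Lambda=\epsilon+\log\Big(e+\frac\epsilon\delta\Big),\qquad \mu=\frac{\epsilon+\delta}{\sqrt\Lambda},$$

$$\Gamma=\begin{cases}\sqrt{\dfrac1{n\delta}\,\min\Big\{q^*,\ \log\Big(1+\dfrac{p\delta}{n\mu^2}\Big)\Big\}},&1\le q\le2,\\[3mm] \min\Big\{(n\delta)^{-1/q},\ \Big(\dfrac{\sqrt p}{n\mu}\Big)^{2/q},\ \dfrac{p^{1-1/q}\Lambda^{1/q}}{n(\epsilon+\delta)}\Big\},&2<q\le\infty.\end{cases}$$

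For $\delta=0$ put $\mu=0$ and $\Gamma=\infty$. We read $1/0$ as $\infty$.

**Theorem 1.1.** *For all $n,p\ge1$, $\epsilon\ge0$, $\delta\in[0,1)$ and $q\in[1,\infty]$, in both the constrained and the unconstrained case,*

$$\mathcal R\asymp(1-\delta)\rho,\qquad\text{where}\quad \rho=\min\Big\{1,\ \frac1{n\,(e^{\epsilon/(p+1)}-1)},\ \Gamma\Big\}.$$

*The implied constants are universal. In particular, they do not depend on $q$.*

The theorem has the following consequences.

- **Large $\delta$.** For $\delta\le1/2$ the Euclidean rate saturates at $\min\{1,1/\sqrt{n\delta}\}$ as $p$ grows. The $\ell_1$ problem is harder by an unbounded factor, which the logarithm in $\Gamma$ determines.
- **Large $\epsilon$.** For $q\le2$, $\delta\le1/(2n)$ and $\log(1/\delta)\le\epsilon\le p$, the rate is $\min\{1,\sqrt{p/\epsilon}/n\}$. For $\epsilon\ge p$ it is $(1-\delta)e^{-\epsilon/(p+1)}/n$.
- **The range of (1).** For $q\le2$, $\epsilon\le1$ and $\delta\le1/(2n)$, the rate is
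$$\min\Big\{1,\ \frac{\sqrt{p\,\min\{p,\log(e+\epsilon/\delta)\}}}{n\epsilon}\Big\}.$$
This is the correct form of (1). No factor $\sqrt{\log p}$ is needed at $q=1$.
- **$q>2$.** In high dimension the rate differs polynomially from both (1) and the upper bound of Gopi et al.

Our results concern risk only. We do not optimize running time.

### 1.2 Our techniques

#### 1.2.1 Approximate-DP

Steinke and Ullman (2015) and [TLB] gain the factor $\sqrt{\log(1/\delta)}$ by giving a group of users identical codewords. Group privacy then inflates $\delta$ exponentially in the group size. We give the members *noisy* copies of the group's codeword instead. An output that is strongly correlated with the group's codeword must then be correlated with some member's own noise. So individual privacy controls the far tail of the correlation, and group privacy is needed only in a moderate range.

We next place many independent codes in one ERM instance. For $q>2$ a direct sum suffices. For $q\le2$ we combine Kashin's embedding with Riesz products, which produces the logarithm in $\Gamma$.

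For $q\le2$, the matching algorithm adds Gaussian noise on the coordinates where the iterate is large and subsamples the data on the others. For $q>2$, the $\ell_1$ version of this method serves as an online learner of coordinatewise clipping thresholds.

#### 1.2.2 Pure-DP

To get the exponent $\epsilon/(p+1)$, we cannot lose even a constant factor in $\epsilon$. We therefore draw a level independently of the data and output a uniform point of the corresponding sublevel set. The lower bound is a volume argument that also retains the factor $1-\delta$.

### 1.3 Constrained and unconstrained

The two cases have the same minimax risk up to a factor 3 (Lemma 2.3). This is the Lipschitz extension reduction of Lee et al. (2024), written for an arbitrary norm. It lets us construct all hard instances on compact domains.

### 1.4 Related work

| Article | Norm | Privacy range | Bound |
|---|---|---|---|
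| [TLB] | $q=2$ | as in (1) | (1) |
| Lee et al. (2024) | all $q$ | as in (1) | (1) |
| Arora et al. (2022) | all $q$ | $\delta\le\epsilon\lesssim1$ | $\Omega(\min\{p,n\epsilon\}^{1-1/q}/(n\epsilon))$ |
| Gopi et al. (2023) | $q=1$ | small $\epsilon,\delta$ | $O(\sqrt{p\log p\log(1/\delta)}/(n\epsilon))$ |
| Gopi et al. (2023) | $q\ge2$ | small $\epsilon,\delta$ | $O(p^{1-1/q}\sqrt{\log(1/\delta)}/(n\epsilon))$ |
| Ullah et al. (2021) | $q=2$ | $\epsilon=0$ | $\Omega(1/(n\delta))$ |
| This paper | all $q$ | all $\epsilon,\delta$ | $\Theta((1-\delta)\rho)$ |

Table 1: Bounds for private convex ERM. Minima with 1 are omitted from the earlier bounds.

Earlier non-Euclidean bounds are due to Asi et al. (2021a) and Bassily et al. (2021). For $\epsilon=0$ and $q=2$, Ullah et al. (2021) attain $\min\{1/\sqrt{n\delta},\sqrt p/(n\delta)\}$ for smooth losses. They prove a $1/\sqrt{n\delta}$ lower bound only under a density assumption on the algorithm, and Theorem 1.1 closes this gap. A $\sqrt{n\delta}$ term also appears in the analysis of private Gaussian sampling by Zare Moayedi et al. (2026).

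Our lower bound builds on fingerprinting (Bun et al., 2018), in its correlation form (Dwork et al., 2015) and its Gaussian form (Kamath et al., 2019). The use of strongly biased columns follows [TLB]. Direct sums of small instances appear in Song et al. (2021) and Arora et al. (2022). The geometry of our embedding is that of Kashin (1977) and of random sign polytopes (Litvak et al., 2005).

Our algorithms build on mirror descent (Nemirovski and Yudin, 1983), non-isotropic noise (Asi et al., 2021b) and adaptive clipping (Andrew et al., 2021). One of them is the regularized exponential mechanism of Gopi et al. (2023) with a different regularizer, analyzed by a concentration argument of Bobkov and Ledoux (2000). The sublevel set mechanism is modeled on the $K$-norm mechanism (Hardt and Talwar, 2010) and the staircase mechanism (Geng and Viswanath, 2016).

### 1.5 Roadmap

Section 2 fixes the model. Section 3 treats approximate DP and assembles Theorem 1.1. Section 4, which does not depend on Section 3, treats pure DP and large $\epsilon$. The appendices contain standard facts, the algorithms and the remaining proofs.

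## 2 Preliminary

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Definition 2.1 (Differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in S]\le e^\epsilon\Pr[M(\mathcal D')\in S]+\delta$ for every event $S$ and all $\mathcal D,\mathcal D'$ that differ in one entry.

**Definition 2.2 (Minimax risk).** A *constrained problem* consists of a compact convex set $\mathcal K\subset\mathbb R^p$ of $\ell_q$-diameter at most 1 and a family of convex losses $\ell(\cdot;d)$ on $\mathcal K$, each 1-Lipschitz in $\ell_q$. In an *unconstrained problem*, $\mathcal K=\mathbb R^p$, every $L(\cdot;\mathcal D)$ attains its minimum, and the set of all minimizers of all datasets has diameter at most 1. In either case,

$$\mathcal R=\sup_{\text{problems}}\ \inf_{M\ (\epsilon,\delta)\text{-DP}}\ \sup_{\mathcal D}\ \mathbb E\big[L(M(\mathcal D);\mathcal D)-\min_{\mathcal K}L(\cdot;\mathcal D)\big],$$

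where $M$ takes values in $\mathcal K$.

For Lipschitz constant $G$ and diameter $C$, the risk is multiplied by $GC$.

**Lemma 2.3.** *In any norm, $\mathcal R_{\rm unconstrained}\le\mathcal R_{\rm constrained}\le3\mathcal R_{\rm unconstrained}$.*

From now on all problems are constrained, and clearly $\mathcal R\le1$. We also assume $q<\infty$. The case $q=\infty$ follows by taking a limit, since the risks for $\ell_q$ and $\ell_\infty$ differ by a factor of at most $p^{1/q}$.

For $\delta>0$ we have $1+\epsilon\le\Lambda\le1+\frac32\epsilon/\delta$. Hence

$$\delta\le\mu\le\sqrt{1+\epsilon},\qquad 1\le\frac{\Lambda}{\epsilon+\delta}\le\frac3{2\delta}.\tag{2}$$

## 3 Approximate DP

### 3.1 Fingerprinting codes

**Definition 3.1 (Two-level code).** Fix integers $r,g,b\ge1$. Draw independent vectors $P\sim N(0,400I_b)$ and $Z_\alpha,W_{\alpha i}\sim N(0,I_b)$ for $\alpha\in[r]$, $i\in[g]$. Member $i$ of group $\alpha$ receives

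$$Y_{\alpha i}=P+Z_\alpha+W_{\alpha i}.$$

**Lemma 3.2.** *Let $\epsilon'\ge1$ and $e^{3(g-1)\epsilon'}\delta'\le1$. If $U$ is the output of an $(\epsilon',\delta')$-DP mechanism on $(Y_{\alpha i})$ and $\|U\|_2\le1$, then*

$$\mathbb E\langle U,P\rangle\le400\,r\big(8\sqrt{g\epsilon'}+g\delta'\sqrt b\big).$$

The last term has no factor $e^{g\epsilon'}$, which is the gain over exact copying. Taking signs of the codewords gives hard linear problems on the cube.

**Definition 3.3 (Hard pair).** A pair of positive integers $(k,b)$ is *hard* if there is a random dataset $X\in(\{\pm1\}^b)^k$, with average $\bar X$, such that every $(\epsilon,\delta)$-DP mechanism $M$ with values in $[-1,1]^b$ satisfies

$$\mathbb E\big[\|\bar X\|_1-\langle M(X),\bar X\rangle\big]\ge(1-\delta)b/10 .$$

Put $B(\kappa)=1+\kappa\epsilon+\kappa^2\mu^2$.

**Lemma 3.4.** *There is a universal $C_1$ such that, for every real $\kappa\ge1$ with $\kappa\delta\le1$, some pair $(k,b)$ with $\kappa/2400\le k\le\kappa$ and $b\le C_1B(\kappa)$ is hard.*

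### 3.2 Our result

The next lemma places about $u\lambda$ hard pairs in one problem. Put $p'=p/(384C_1)$.

**Lemma 3.5.** *Let $\kappa,u,\lambda\ge1$ be reals with*

$$\kappa\delta\le1,\qquad\kappa u\lambda\le n,\qquad u\,2^{\lambda-1}B(\kappa)\le3p'.$$

*(a) If $q\le2$ and $\lambda\le q^*$, then $\mathcal R\gtrsim(1-\delta)\kappa\lambda\sqrt u/n$.*

*(b) If $q>2$ and $\lambda=1$, then $\mathcal R\gtrsim(1-\delta)\kappa u^{1-1/q}/n$.*

Optimizing the three parameters gives the lower bound.

**Theorem 3.6 (Lower bound).** *For all parameters, $\mathcal R\gtrsim(1-\delta)\rho$.*

**Theorem 3.7 (Upper bound).** *For $\delta>0$, $\mathcal R\lesssim\Gamma$.*

Both theorems are proved in Appendix C.

*Proof of Theorem 1.1.* The lower bound is Theorem 3.6. Theorems 3.7 and 4.1 give $\mathcal R\lesssim\rho$, which suffices when $\delta\le1/2$.

For $\delta>1/2$, output an exact minimizer with probability $2\delta-1$, and otherwise run an $(\epsilon,1/2)$-DP algorithm. The mixture is $(\epsilon,\delta)$-DP, and its risk is $2(1-\delta)$ times that of the algorithm. Replacing $\delta$ by $1/2$ changes each of $\delta$, $\epsilon+\delta$ and $\Lambda$ by a factor of at most 2, so it changes $\rho$ by a constant factor. Lemma 2.3 transfers both bounds to the unconstrained case. ∎

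## 4 Pure DP

The results of this section hold for every norm on $\mathbb R^p$.

### 4.1 Sublevel sets

**Theorem 4.1.** *Let $\epsilon>0$ and $\omega=e^{\epsilon/(p+1)}-1$. There is an $(\epsilon,0)$-DP mechanism with risk at most $6/(n\omega)$.*

*Proof.* Let $F_{\mathcal D}=\frac n2\big(L(\cdot;\mathcal D)-\min_{\mathcal K}L(\cdot;\mathcal D)\big)$ and $S_{\mathcal D}(t)=\{\theta\in\mathcal K:F_{\mathcal D}(\theta)\le t\}$. Draw $J$ with $\Pr[J=j]=\omega(1+\omega)^{-j-1}$ for $j\ge0$. Output a uniform point of $S_{\mathcal D}(J+2/\omega)$, where volume is measured in the affine hull of $\mathcal K$. Since $\mathbb EJ=1/\omega$, the risk is at most $6/(n\omega)$.

The difference of two losses has oscillation at most 2 on $\mathcal K$. For neighboring datasets, therefore, $|F_{\mathcal D}-F_{\mathcal D'}|\le1$ and

$$S_{\mathcal D}(t)\subseteq S_{\mathcal D'}(t+1)\subseteq S_{\mathcal D}(t+2).$$

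By convexity, shrinking the last set toward a minimizer by the factor $t/(t+2)$ maps it into the first. So the uniform density on $S_{\mathcal D}(t)$ is at most $(1+2/t)^p$ times that on $S_{\mathcal D'}(t+1)$. This factor is at most $(1+\omega)^p$ when $t\ge2/\omega$. Also $\Pr[J=j]=(1+\omega)\Pr[J=j+1]$. Summing over $j$ bounds the ratio of output densities by $(1+\omega)^{p+1}=e^\epsilon$. ∎

### 4.2 Lower bound

We allow $\delta>0$ here, for use in Section 3.

**Lemma 4.2.** *Let $z$ be a random point of a metric space in which every closed ball of radius $t$ has probability at most $\beta(t)$. Let $M$ be an $(\epsilon,\delta)$-DP mechanism on one record, with values in this space, and let $R=\mathbb E\,{\rm dist}(M(z),z)$. For $0<\gamma\le\Delta/2$,*

$$(1-\delta)(1-\beta(\Delta))\le R\Big(\frac1\gamma+\frac{2e^\epsilon\beta(\gamma)}\Delta\Big).$$

*Proof.* For fixed $z,z'$, privacy gives

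$$1-\delta\le\Pr[{\rm dist}(M(z),z)>\gamma]+e^\epsilon\Pr[{\rm dist}(M(z'),z)\le\gamma].$$

Integrate over independent copies $z,z'$ on the event ${\rm dist}(z,z')>\Delta$, whose probability is at least $1-\beta(\Delta)$. The first term contributes at most $R/\gamma$. The event in the second term forces ${\rm dist}(M(z'),z')\ge\Delta/2$, which has probability at most $2R/\Delta$. Given $z'$ and $M(z')$, it also requires $z$ to lie in a fixed ball of radius $\gamma$. ∎

**Theorem 4.3.** *For every integer $1\le k\le n$,*

$$\mathcal R\ge\frac k{20n}\big(1-ke^{(k-1)\epsilon}\delta\big)e^{-k\epsilon/(p+1)}.$$

*Proof.* Let $\mathcal K$ be the ball of radius $1/2$ and let $z$ be uniform in it, so that we may take $\beta(t)=(2t)^p$. Lemma 4.2 with $\Delta=1/4$ and $\gamma=e^{-\epsilon/(p+1)}/8$ gives $(1-\delta)/2\le10Re^{\epsilon/(p+1)}$.

Now take $k$ records with loss $\|\theta-z\|$ and $n-k$ records with loss 0. The excess risk is $\frac kn\|\theta-z\|$. Apply the preceding inequality with the privacy parameters of a group of size $k$ (Fact A.1). ∎

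For $\delta=0<\epsilon$, the choice $k=\min\{n,\lceil(p+1)/\epsilon\rceil\}$ shows that $\mathcal R\asymp\min\{1,1/(n\omega)\}$ in every norm.

## 5 Conclusion

Theorem 1.1 gives the minimax risk of private convex Lipschitz ERM in every $\ell_q$ norm, with no restriction on $n$, $p$, $\epsilon$ or $\delta$ and no logarithmic gap. We have not determined how many gradient evaluations are needed to attain it in each regime.

## A Additional background knowledge

**Fact A.1 (Group privacy).** An $(\epsilon,\delta)$-DP mechanism is $(k\epsilon,ke^{(k-1)\epsilon}\delta)$-DP with respect to changing $k$ entries.

**Fact A.2 (Gaussian composition; Balle and Wang, 2018; Dong et al., 2022).** Consider $T$ Gaussian releases, each with a covariance determined by the earlier releases. Suppose that, given the earlier releases, changing one record moves each mean by Mahalanobis distance at most $\nu/\sqrt T$. Then the transcript is $(\epsilon,\delta_\nu)$-DP, where, for $Z\sim N(0,1)$,

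$$\delta_\nu=\mathbb E\big(1-e^{\epsilon-\nu^2/2-\nu Z}\big)_+\le\min\big\{\nu,\ \mathbb E(\nu Z+\nu^2/2-\epsilon)_+\big\}.$$

We use $\nu=\mu/4$, for which $\delta_\nu\le\delta/2$. Indeed, if $\epsilon\le\delta$ then $\nu\le\delta/2$. Otherwise $\nu\le\epsilon/(2\sqrt\Lambda)$ and $\nu^2/2\le\epsilon/8$. Then $t=(\epsilon-\nu^2/2)/\nu\ge\frac74\sqrt\Lambda$, and $\delta_\nu\le\nu e^{-t^2/2}\le\frac\epsilon2e^{-\Lambda}\le\delta/2$.

**Fact A.3 (Mirror descent).** Let $\Phi$ be differentiable and strictly convex, with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and Bregman divergence $D_\Phi$. Let $\theta_1=0\in\mathcal K$ and $\theta_{t+1}=\arg\min_{\theta\in\mathcal K}\{\eta\langle v_t,\theta\rangle+D_\Phi(\theta,\theta_t)\}$. For every $\theta\in\mathcal K$,

$$\eta\sum_t\langle v_t,\theta_t-\theta\rangle\le\Phi(\theta)+\sum_t\big[\eta\langle v_t,\theta_t-\theta_{t+1}\rangle-D_\Phi(\theta_{t+1},\theta_t)\big].$$

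**Fact A.4 (de Klerk and Laurent, 2018).** If $V$ is convex on a convex body of dimension at most $p$ and $\theta$ has density proportional to $e^{-V}$, then $\mathbb EV(\theta)\le\min V+p$.

**Fact A.5 (Clarkson).** For $q\ge2$, $\|\frac{x+y}2\|_q^q+\|\frac{x-y}2\|_q^q\le\frac12\|x\|_q^q+\frac12\|y\|_q^q$.

**Fact A.6 (Prékopa–Leindler).** If nonnegative measurable functions satisfy $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.

## B Algorithms

Translate so that $0\in\mathcal K$. Extend each loss to a convex 1-Lipschitz function on $\mathbb R^p$ by infimal convolution with the norm, and fix measurable subgradients. Write $g_t^i$ for the subgradient of $\ell(\cdot;d_i)$ at $\theta_t$, so that $\|g_t^i\|_{q^*}\le1$, and let $g_t=\frac1n\sum_ig^i_t$.

Both algorithms below run for a sufficiently large number $T$ of steps and output $\frac1T\sum_t\theta_t$. They use independent standard Gaussians $Z_{tj},Z'_{tj}$ and

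$$\sigma^2=128\,T/(n\mu)^2 .$$

By Fact A.2, releases with Mahalanobis sensitivity $\sqrt8/(n\sigma)$ per step are $(\epsilon,\delta/2)$-DP in total.

**The mirror map.** For $q\le2$ and $0<s\le p$, let $a(x)=\max\{|x|,p^{-1/q}\}$. Define $\Phi_{q,s}(\theta)=\sum_j\phi(\theta_j)$ by

$$\phi(0)=\phi'(0)=0,\qquad\phi''(x)=a(x)^{q-2}\Big(q-1+\min\Big\{1,\frac1{s\,a(x)^q}\Big\}\Big).$$

Write $a_{tj}=a(\theta_{tj})$, so that $\sum_ja_{tj}^q\le2$. The coordinates in $H_t=\{j:sa_{tj}^q\ge1\}$ are *heavy*, and the others are *light*.

**Lemma B.1.** *Let $\lambda=\min\{q^*,1+\log(p/s)\}$. Mirror descent with $\Phi_{q,s}$ satisfies, for all $\theta\in\mathcal K$,*

$$\sum_t\langle v_t,\theta_t-\theta\rangle\le\frac{6\lambda}\eta+\sum_t\Big(6\eta\big\|v_t|_{H_t^c}\big\|_{q^*}^2+\sum_{j\in H_t}\big(2\eta s\,a_{tj}^2v_{tj}^2+128\eta^3s^3v_{tj}^4\big)\Big).$$

**Algorithm 1 (for $q\le2$).** Let $s=\min\{p,n\mu^2/\delta\}$ and $m=n\delta/2$. At step $t$, independently draw $\xi_t\sim{\rm Bernoulli}(m/T)$ and a uniform $i_t\in[n]$. Take a mirror descent step with $\Phi_{q,s}$ and

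$$v_{tj}=\begin{cases}g_{tj}+\sigma a_{tj}^{q/2-1}Z_{tj},&j\in H_t,\\ (T/m)\,\xi_t\,g^{i_t}_{tj},&j\notin H_t.\end{cases}$$

**Algorithm 2 (for $q>2$).** Let $\gamma=p/(n\mu)^2$ and $\mathcal W=\{w\ge0:\|w\|_1\le1/2\}$. Start from $\theta_1=w_1=0$. At step $t$:

1. Put $a_{tj}=\max\{w_{tj},1/p\}$ and $y_{tj}=a_{tj}+|\theta_{tj}|^q$.
2. Let $f^i_{tj}=\mathbf 1\{|g^i_{tj}|^{q^*}>y_{tj}/\gamma\}$ and $\tilde g^i_{tj}=(1-f^i_{tj})g^i_{tj}$. Let $f_t$ and $\tilde g_t$ be their averages over $i$.
3. Release $\hat g_{tj}=\tilde g_{tj}+\sigma(y_{tj}/\gamma)^{1/2-1/q}Z_{tj}$ and $\hat f_{tj}=f_{tj}+\sigma(\gamma/a_{tj})^{1/2}Z'_{tj}$.
4. Update $\theta_t$ by a Euclidean projected gradient step on $\mathcal K$ with gradient $\hat g_t$.
5. Update $w_t$ by a mirror descent step on $\mathcal W$ with $\Phi_{1,p}$ and $v_t=-\hat f_t$.

The step sizes are chosen in Section C.7.

## C Omitted proofs

### C.1 Proof of Lemma 2.3

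Restricting an unconstrained problem to the closed convex hull of all its minimizers gives the first inequality.

For the second, extend a constrained loss by $\tilde\ell(\theta;d)=\min_{y\in\mathcal K}\{\ell(y;d)+3\|\theta-y\|\}$. This function is convex and 3-Lipschitz, and it equals $\ell$ on $\mathcal K$. Let $\pi(\theta)$ be a measurably chosen nearest point of $\mathcal K$. Since $\|y-\pi(\theta)\|\le2\|\theta-y\|$ for $y\in\mathcal K$,

$$\tilde\ell(\theta;d)\ge\ell(\pi(\theta);d)+{\rm dist}(\theta,\mathcal K).$$

So all minimizers lie in $\mathcal K$, and post-processing by $\pi$ does not increase the excess risk. Dividing $\tilde\ell$ by 3 finishes the proof. ∎

### C.2 Proof of Lemma 3.2

The Gaussian vectors $P/400-\sum_\alpha Z_\alpha$ and $Z_\alpha-\sum_iW_{\alpha i}$ are uncorrelated with every codeword. They are therefore independent of the codewords and of $U$. The first of them gives

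$$\mathbb E\langle U,P\rangle=400\sum_\alpha\mathbb E\langle U,Z_\alpha\rangle .$$

Fix $\alpha$, and put $S=\langle U,Z_\alpha\rangle$ and $S_i=\langle U,W_{\alpha i}\rangle$. The second gives

$$\mathbb E\Big|S-\sum_iS_i\Big|\le\sqrt{g+1}.\tag{3}$$

Replacing $Y_{\alpha i}$ by 0 makes the output independent of $W_{\alpha i}$. Replacing the whole group by zeros makes it independent of $Z_\alpha$. Apply privacy conditionally on all the Gaussian vectors, and then average. For $t\ge0$ this gives

$$\Pr[S_i>t]\le e^{\epsilon'-t^2/2}+\delta',\qquad\Pr[S>t]\le e^{g\epsilon'-t^2/2}+1/g .$$

The last term comes from Fact A.1 and $g^2e^{(g-1)\epsilon'}\delta'\le e^{3(g-1)\epsilon'}\delta'\le1$.

Let $\tau=2\sqrt{g\epsilon'}\ge2$, so that $\int_\tau^\infty e^{-t^2/2}dt\le e^{-2g\epsilon'}$. Integrate the tail bound for $S_i$ over $[\tau,\tau+\sqrt b]$. Beyond that interval, use $S_i\le\|W_{\alpha i}\|_2$ and $\Pr[\|W_{\alpha i}\|_2>\sqrt b+t]\le e^{-t^2/2}$. We obtain

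$$\mathbb E(S_i-\tau)_+\le(e^{\epsilon'}+1)e^{-2g\epsilon'}+\delta'\sqrt b\le1/g+\delta'\sqrt b .$$

By (3), $\mathbb E(S-g\tau)_+\le\sqrt{g+1}+1+g\delta'\sqrt b$. Also $\int_\tau^{g\tau}\Pr[S>t]\,dt\le1+\tau$. Hence

$$\mathbb ES\le\tau+(1+\tau)+\sqrt{g+1}+1+g\delta'\sqrt b\le4\tau+g\delta'\sqrt b .$$

Summing over $\alpha$ proves the lemma. ∎

### C.3 Proof of Lemma 3.4

**Small $\kappa$.** If $\kappa<1200$, take $k=1$ and $b=\lceil8(1+\epsilon)\rceil$. Apply Lemma 4.2 to a uniform vertex $z$ of $[-1,1]^b$, with distance $\|\cdot\|_1/b$. Here ${\rm dist}(y,z)=1-\langle y,z\rangle/b$, so Hoeffding's inequality lets us take $\beta(1/4)=\beta(1/2)=e^{-b/8}\le e^{-1-\epsilon}$. With $\Delta=1/2$ and $\gamma=1/4$, we get $(1-\delta)(1-1/e)\le(4+4/e)R$. Thus $R\ge(1-\delta)/10$, and $(1,b)$ is hard.

**Parameters for large $\kappa$.** Otherwise put $\kappa'=\kappa/1200\ge1$ and

$$h=\lfloor\min\{\kappa',\max\{1,1/\epsilon\}\}\rfloor,\qquad\epsilon'=\max\{1,\epsilon\},\qquad\delta'=eh\delta,$$

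$$g=\Big\lfloor\min\Big\{\frac{\kappa'}h,\ 1+\frac{\log(1/\delta')}{3\epsilon'}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{\kappa'}{gh}\Big\rfloor,\qquad k=rgh,\qquad b=\lfloor1600^2r^2g\epsilon'\rfloor+1 .$$

Then $\delta'<1$ and $h,g,r\ge1$. Moreover $\kappa'/2\le k\le\kappa'$ and $rg\delta'=ek\delta\le1/400$.

**Hardness.** Let $X$ consist of $h$ copies of each ${\rm sign}(Y_{\alpha i})$. By Fact A.1, $U=M(X)/\sqrt b$ is an $(\epsilon',\delta')$-DP function of $Y$. Lemma 3.2 gives

$$\mathbb E\langle U,P\rangle\le3200r\sqrt{g\epsilon'}+\sqrt b<3\sqrt b.\tag{4}$$

Let $v={\rm sign}(P)$. A bit of $X$ disagrees with the corresponding bit of $v$ with probability $\arctan(\sqrt2/20)/\pi\le1/40$. So $\mathbb E\|\bar X-v\|_1\le b/20$. Furthermore,

$$\|\bar X\|_1-\langle M,\bar X\rangle\ge\langle v-M,\bar X\rangle\ge\|v-M\|_1-2\|\bar X-v\|_1 .$$

Suppose the left side has expectation below $b/10$. Then $\mathbb E\|v-M\|_2^2\le2\,\mathbb E\|v-M\|_1\le2b/5$. By Cauchy–Schwarz,

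$$\mathbb E\langle M,P\rangle\ge20b\big(\sqrt{2/\pi}-\sqrt{2/5}\big)>3b,$$

which contradicts (4). Hence $(k,b)$ is hard.

**Length.** It remains to show that $r^2g\epsilon'\lesssim B(\kappa)$. If $\kappa'\epsilon\le1$, then $r=g=\epsilon'=1$.

Otherwise $\epsilon'/2\le h\epsilon\le\epsilon'$, so $rg\epsilon'\le2\kappa\epsilon$. This settles the case $r=1$. If $r\ge2$, then $\kappa'/h\ge g+1$, so the second entry attains the minimum defining $g$. Therefore $\log(1/\delta')\le3g\epsilon'$, and

$$\Lambda\le\epsilon'+\log(2e\epsilon'/\delta')\le3\epsilon'+\log(1/\delta')\le6g\epsilon'.$$

It follows that $r^2g\epsilon'\le4\kappa^2\epsilon^2/(g\epsilon')\le24\kappa^2\mu^2$. ∎

### C.4 Proof of Lemma 3.5

Round $u$ and $\lambda$ down to integers, which costs a constant factor. Take $(k,b)$ from Lemma 3.4. We work in $L_q(\Omega)$ for a finite set $\Omega$ with the uniform probability measure. When $|\Omega|\le p$, this space embeds isometrically in $\ell_q^p$.

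**A common reduction.** Suppose we have a compact convex $\mathcal K$ of diameter at most 4, an index set $I$ with $k|I|\le n$, and a linear map $\Pi$ taking $\mathcal K$ *onto* $([-1,1]^b)^I$. Suppose also that, for some $c>0$, all the losses

$$\ell(\theta;(\iota,z))=-\frac cb\langle z,(\Pi\theta)_\iota\rangle,\qquad\iota\in I,\ z\in\{\pm1\}^b,$$

are 1-Lipschitz. Give each $\iota$ an independent hard dataset $X^\iota$ of $k$ records, and pad with zero losses. By surjectivity, the excess risk at $\theta$ is

$$\frac{ck}{nb}\sum_{\iota\in I}\big(\|\bar X^\iota\|_1-\langle(\Pi\theta)_\iota,\bar X^\iota\rangle\big).$$

Condition on the other blocks and apply Definition 3.3 to each term. After rescaling the diameter,

$$\mathcal R\ge(1-\delta)\,ck|I|/(40n).\tag{5}$$

**Part (b).** Take $\Omega=[u]\times[b]$, $\mathcal K=[-1,1]^\Omega$, $I=[u]$ and $\Pi$ the identity. Since $\|\theta_\iota\|_1/b\le u^{1/q}\|\theta\|_{L_q}$, we may take $c=u^{-1/q}$ in (5).

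**Part (a).** Let $N=64u$. We first recall the proof of a form of Kashin's theorem: some $A\in\{\pm1\}^{u\times N}$ satisfies

$$\tfrac1NA\,[-1,1]^N\supseteq\tfrac1{4\sqrt u}[-1,1]^u .\tag{6}$$

Choose the columns $A_\nu$ independently and uniformly. For a Euclidean unit vector $x$, the variable $\langle A_\nu,x\rangle$ has second moment 1 and fourth moment at most 3. By Hölder's inequality, $\mathbb E|\langle A_\nu,x\rangle|\ge1/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\xi_\nu$, give

$$\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle A_1,x\rangle|-\tfrac1N\|A^\top x\|_1\Big)\le2\,\mathbb E\Big\|\tfrac1N\sum_\nu\xi_\nu A_\nu\Big\|_2\le2\sqrt{u/N}=\tfrac14 .$$

So some $A$ has $\frac1N\|A^\top x\|_1\ge\frac14\|x\|_2\ge\frac1{4\sqrt u}\|x\|_1$ for all $x$. This is (6), stated for support functions.

Now take $\Omega=[b]\times[N]\times\{\pm1\}^\lambda$, whose size is $64u2^\lambda b\le p$. Take $I=[u]\times[\lambda]$, and define

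$$(\Pi\theta)_{(i,l),j}=4\sqrt u\ \mathbb E_{\nu,\chi}\big[A_{i\nu}\,\chi_l\,\theta(j,\nu,\chi)\big],\qquad\mathcal K=\{\theta:\|\theta\|_{L_q}\le2,\ \|\Pi\theta\|_\infty\le1\}.$$

With $c=1/(4\sqrt u)$, each loss is the average of $\theta$ against a $\pm1$-valued function. It is thus 1-Lipschitz in $L_q$.

To prove surjectivity, fix $y\in([-1,1]^b)^I$. By (6), there are vectors $w^{l,j}\in[-1,1]^N$ with $\frac1N(Aw^{l,j})_i=y_{(i,l),j}/(4\sqrt u)$. Consider the Riesz product

$$\theta(j,\nu,\chi)=\prod_{l=1}^\lambda\big(1+\chi_lw^{l,j}_\nu\big).$$

Since $\mathbb E_\chi[\chi_l\theta]=w^{l,j}_\nu$, we have $\Pi\theta=y$. Since $0\le\theta\le2^\lambda$ and $\mathbb E\theta=1$, we have $\|\theta\|_{L_q}\le2^{\lambda/q^*}\le2$. So $\theta\in\mathcal K$, and (5) proves (a). ∎

### C.5 Proof of Theorem 3.6

We use the bounds $\rho\le2p/(n\epsilon)$ and, for $q\le2$, $\Gamma\le\sqrt p/(n\mu)$.

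**Low dimension: $p'<1+\epsilon$.** If $\epsilon\ge1$, then $\epsilon/(p+1)\gtrsim1$, and Theorem 4.3 with $k=1$ suffices.

If $\epsilon<1$, then $p\lesssim1$ and $\rho\lesssim\min\{1,1/(n(\epsilon+\delta))\}$. To see the latter, use the second entry of $\rho$ when $\epsilon\ge\delta$, and use $\Gamma$ with $\Lambda\le3$ when $\epsilon<\delta$. Theorem 4.3 with $k=\min\{n,\max\{1,\lfloor1/(6(\epsilon+\delta))\rfloor\}\}$ gives the claim.

**High dimension: $p'\ge1+\epsilon$.** Put

$$\bar\kappa=\min\{n,\ p'/\epsilon,\ \sqrt{p'}/\mu,\ 1/\delta\}.$$

By (2), $\bar\kappa\ge1$. Also $B(\bar\kappa)\le3p'$. Lemma 3.5 with $u=\lambda=1$ gives $\mathcal R\gtrsim(1-\delta)\bar\kappa/n$. This finishes the proof if $\bar\kappa\in\{n,p'/\epsilon\}$, or if $q\le2$ and $\bar\kappa=\sqrt{p'}/\mu$. Two cases remain, both with $\delta>0$.

*Case 1: $q\le2$ and $\bar\kappa=1/\delta$.* Put $m=n\delta$ and $x=p'\delta/(n\mu^2)$. Then $m\ge1$ and $mx\ge1$. By (2), $B(1/\delta)\le3\mu^2/\delta^2$. Lemma 3.5(a) with $\kappa=1/\delta$ therefore gives

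$$\mathcal R\gtrsim(1-\delta)\frac{\lambda\sqrt u}m\qquad\text{whenever}\quad u\ge1,\quad1\le\lambda\le q^*,\quad u\lambda\le m,\quad u2^{\lambda-1}\le mx .$$

If $x\le1$, take $\lambda=1$ and $u=mx$. Then $\lambda\sqrt u/m=\sqrt{x/m}\gtrsim\Gamma$. If $x>1$, take $\lambda=\min\{q^*,m,1+\log_2x\}$ and $u=m/\lambda$. Then $\lambda\sqrt u/m=\sqrt{\lambda/m}\gtrsim\min\{1,\Gamma\}$.

*Case 2: $q>2$ and $\bar\kappa=\min\{1/\delta,\sqrt{p'}/\mu\}$.* Put $\kappa_0=\Lambda/(\epsilon+\delta)\ge1$. For $\kappa\ge\kappa_0$ we have $\kappa^2\mu^2\ge\kappa(\epsilon+\delta)\ge1$, so $B(\kappa)\le3\kappa^2\mu^2$.

We claim that $\bar\kappa\ge\kappa_0/2$. If $\bar\kappa=1/\delta$, this follows from (2). Otherwise $\sqrt{p'\Lambda}=\bar\kappa(\epsilon+\delta)\le p'+1\le2p'$. So $p'\ge\Lambda/4$, and the claim follows.

Choose

$$\kappa_1=\max\{\kappa_0,\ p'/(n\mu^2)\},\qquad\kappa=\min\{\bar\kappa,\kappa_1\},\qquad u=\min\{n/\kappa,\ 3p'/B(\kappa)\}\ge1 .$$

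Since $2\kappa\ge\kappa_0$, we have $B(\kappa)\le12\kappa^2\mu^2$. Lemma 3.5(b) gives

$$\frac{\mathcal R}{1-\delta}\gtrsim\min\Big\{\Big(\frac\kappa n\Big)^{1/q},\ \frac\kappa n\Big(\frac{p'}{\kappa^2\mu^2}\Big)^{1-1/q}\Big\}.$$

The first entry is $\gtrsim\rho$, because $\kappa/n\ge\min\{1,1/(n\delta),p'/(n\mu)^2\}$. The second entry is nonincreasing in $\kappa$, so it is at least its value at $\kappa_1$. That value is either $p'^{\,1-1/q}\Lambda^{1/q}/(n(\epsilon+\delta))$ or $(p'/(n\mu)^2)^{1/q}$. Both are $\gtrsim\Gamma$. ∎

### C.6 Proof of Lemma B.1

**Range of the mirror map.** Let $a_0=p^{-1/q}$. For $a\ge a_0$,

$$\phi'(a)\le qa_0^{q-1}+(a^{q-1}-a_0^{q-1})+\int_{a_0}^at^{q-2}\min\{1,1/(st^q)\}\,dt .$$

The integral is at most $a^{q-1}/(q-1)$. It is also at most

$$a^{q-1}\int_{a_0}^\infty\min\{1,1/(st^q)\}\frac{dt}t=a^{q-1}\,\frac{1+\log(p/s)}q .$$

So $\phi(x)\le a(x)\phi'(a(x))\le(2+\lambda)a(x)^q$, and $\Phi_{q,s}\le6\lambda$ on $\mathcal K$.

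**One step.** Fix a step and a coordinate. Let $x$ be the current value, $a=a(x)$, and $u\le1$ the distance moved. Let $h$ be the absolute value of the corresponding coordinate of $\eta v_t$. Put $b=\max\{a,u\}\le1$. This coordinate contributes at most $hu-D$ to the bracket in Fact A.3, where

$$D=\int_0^u\!\!\int_0^y\phi''(x\pm z)\,dz\,dy .$$

Note that $\phi''$ is a nonincreasing function of $a(\cdot)$, and that $a(x\pm z)\le a+z$.

For a light coordinate, $\phi''(x\pm z)\ge a^{q-2}/4$ when $z\le a$, and $\phi''(x\pm z)\ge(q-1)z^{q-2}/4$ when $z\ge a$. The inner integral is thus at least $\frac14y\max\{a,y\}^{q-2}\ge\frac14yb^{q-2}$. So $D\ge u^2b^{q-2}/8$ and $hu-D\le2h^2b^{2-q}$. Hölder's inequality gives

$$\sum_jh_j^2b_j^{2-q}\le\|h\|_{q^*}^2\Big(\sum_jb_j^q\Big)^{2/q-1}.\tag{7}$$

Since $\sum_jb_j^q\le3$, the light coordinates contribute at most $6\eta^2\|v_t|_{H_t^c}\|_{q^*}^2$ in total.

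For a heavy coordinate, $\phi''(x\pm z)\ge1/(4sa^2)$ when $z\le a$. The inner integral is at least $\min\{y,a\}/(4sa^2)\ge y/(4sb^2)$. So $D\ge u^2/(8sb^2)$ and $hu-D\le2sh^2(a^2+u^2)$. If $hu-D>0$, then $u<8sh$. Hence in all cases $hu-D\le2sa^2h^2+128s^3h^4$.

Substituting these bounds into Fact A.3 proves the lemma. ∎

### C.7 Proof of Theorem 3.7

Let $\theta^*$ minimize $L(\cdot;\mathcal D)$. By convexity, the excess risk of an averaged iterate is at most $\frac1T\sum_t\langle g_t,\theta_t-\theta^*\rangle$. Below, $o(1)$ denotes a term that tends to 0 as $T\to\infty$, uniformly in $\mathcal D$.

**(i) The case $q\le2$.** Use Algorithm 1.

*Privacy.* Fix two datasets that differ in record $i$, and condition on all $(\xi_t,i_t)$. Except with probability $m/n=\delta/2$, no step has $\xi_t=1$ and $i_t=i$. When there is no such step, the light coordinates of $v_t$ are the same function of the past for both datasets. By (7) with weights $a_{tj}$, the heavy coordinates have squared Mahalanobis sensitivity at most $2(2/n)^2/\sigma^2$. So the algorithm is $(\epsilon,\delta)$-DP.

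*Risk.* Given the past, $v_t$ has mean $g_t$, and

$$\mathbb E\big\|v_t|_{H_t^c}\big\|_{q^*}^2\le\frac Tm,\qquad\mathbb E\sum_{j\in H_t}a_{tj}^2v_{tj}^2\le2+2\sigma^2 .$$

With the other parameters fixed, the heavy coordinates have fourth moments $O(T^2)$. If $s=p$, there are no light coordinates. If $s<p$, then $1/m=2s/(n\mu)^2$. In either case, Lemma B.1 with $\eta=\zeta/T$ bounds the risk by a universal constant times

$$\frac\lambda\zeta+\frac{\zeta s}{(n\mu)^2}+o(1).$$

Optimizing $\zeta$ and taking $T$ large gives risk $\lesssim\sqrt{\lambda s}/(n\mu)$. Let $x=p\delta/(n\mu^2)$. This bound equals $\sqrt{x/(n\delta)}$ if $x\le1$, and $\sqrt{\min\{q^*,1+\log x\}/(n\delta)}$ if $x>1$. Both are $\lesssim\Gamma$.

For $q>2$ we attain the three entries of $\Gamma$ separately.

**(ii) The bound $(n\delta)^{-1/q}$.** We may assume $m=\lfloor n\delta\rfloor\ge1$. Run $m$ steps of mirror descent with $\Phi=\|\cdot\|_q^q$, using one uniformly random record at each step. A given record is used with probability at most $\delta$, so the algorithm is $(0,\delta)$-DP.

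Fact A.5 implies $D_\Phi(y,x)\ge\|(y-x)/2\|_q^q$. By Young's inequality, each bracket in Fact A.3 is at most $(2\eta)^{q^*}$. Taking $2\eta=m^{-1/q^*}$ gives risk at most $4m^{-1/q}$.

**(iii) The bound $(\sqrt p/(n\mu))^{2/q}=\gamma^{1/q}$.** Use Algorithm 2.

*Privacy.* The choice of thresholds and $\|g^i_t\|_{q^*}\le1$ give, for every record $i$,

$$\sum_jy_{tj}f^i_{tj}\le\gamma,\qquad\sum_j(\tilde g^i_{tj})^2(y_{tj}/\gamma)^{2/q-1}\le1.\tag{8}$$

The second inequality uses $(2-q^*)/q^*=1-2/q$. Since $a_{tj}\le y_{tj}$, one record contributes a vector of Mahalanobis norm at most $\sqrt2/(n\sigma)$ to the mean of $(\hat g_t,\hat f_t)$. The sensitivity is therefore at most $\sqrt8/(n\sigma)$, and the algorithm is private.

*Regret of $\theta_t$.* The Euclidean diameter of $\mathcal K$ is at most $p^{1/2-1/q}$. Since $\sum_jy_{tj}\le3$,

$$\mathbb E\|\hat g_t\|_2^2\le V:=1+3\sigma^2\gamma^{2/q-1}p^{2/q}.$$

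Projected gradient descent with step size $p^{1/2-1/q}/\sqrt{VT}$ gives

$$\mathbb E\frac1T\sum_t\langle\tilde g_t,\theta_t-\theta^*\rangle\le p^{1/2-1/q}\sqrt{V/T}\lesssim\gamma^{1/q}+o(1).\tag{9}$$

*Regret of $w_t$.* Apply Lemma B.1 on $\mathcal W$ with exponent 1 and $s=p$. Every coordinate is heavy, and $\lambda=1$. We have $\mathbb E\sum_ja_{tj}^2\hat f_{tj}^2\le2+2\sigma^2\gamma$, and the fourth moments are $O(T^2)$. With $\eta=1/(\gamma T)$, the expected average regret is $\lesssim\gamma+o(1)$.

Write $|x|^q$ for the coordinatewise power. Compare with $|\theta^*|^q/2\in\mathcal W$, and note that $\langle f_t,w_t\rangle\le\gamma$ by (8). This gives

$$\mathbb E\frac1T\sum_t\langle f_t,|\theta^*|^q\rangle\lesssim\gamma+o(1).\tag{10}$$

*Clipping bias.* For any $x$, the inequalities of Hölder and Jensen give

$$|\langle g_t-\tilde g_t,x\rangle|\le\frac1n\sum_i\langle f_t^i,|x|^q\rangle^{1/q}\le\langle f_t,|x|^q\rangle^{1/q}.$$

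At $x=\theta_t$ this is at most $\gamma^{1/q}$, by (8). At $x=\theta^*$ its expected average over $t$ is $\lesssim\gamma^{1/q}+o(1)$, by (10) and Jensen's inequality. Adding (9) and taking $T$ large gives risk $\lesssim\gamma^{1/q}$.

**(iv) The bound $p^{1-1/q}\Lambda^{1/q}/(n(\epsilon+\delta))$.** Put $a=(\epsilon+\delta)/12\le\Lambda$ and $\beta=\frac{na}4(p/\Lambda)^{1/q}$. Sample from

$$\pi_{\mathcal D}(\theta)\propto\exp\big(-\beta L(\theta;\mathcal D)-p\|\theta\|_q^q\big),\qquad\theta\in\mathcal K .$$

By Fact A.4 the risk is at most $2p/\beta$, which has the required order. It remains to prove privacy.

If $A,A'\subseteq\mathcal K$ are at distance at least $t$, then

$$\pi_{\mathcal D}(A)\,\pi_{\mathcal D}(A')\le e^{-2p(t/2)^q}.\tag{11}$$

This is Fact A.6 with $f=\mathbf 1_A\pi_{\mathcal D}$, $g=\mathbf 1_{A'}\pi_{\mathcal D}$ and $h=e^{-p(t/2)^q}\pi_{\mathcal D}$. Its hypothesis follows from Fact A.5 and the convexity of $L$.

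For a neighboring dataset, write $\pi_{\mathcal D'}=e^Y\pi_{\mathcal D}/\mathbb Ee^Y$. Here expectations are under $\pi_{\mathcal D}$, and $Y$ is $(2\beta/n)$-Lipschitz with median 0. By (11),

$$\Pr[|Y|\ge ay]\le4e^{-2\Lambda y^q}\le4e^{-2\Lambda y}\qquad(y\ge1).$$

Hence $\mathbb E|Y|\le2a$. Jensen's inequality and the median condition then give $\mathbb Ee^Y\ge\max\{e^{-2a},1/2\}$. Also

$$\mathbb E(e^Y-e^a)_+\le\int_1^\infty4a\,e^{(a-2\Lambda)y}dy\le4ae^{-\Lambda}\le\delta/3 .$$

So $\pi_{\mathcal D'}(S)\le e^{3a}\pi_{\mathcal D}(S)+2\delta/3$ for every event $S$. Since $3a\le\epsilon+\delta/4$,

$$\pi_{\mathcal D'}(S)\le e^{-\delta/4}\pi_{\mathcal D'}(S)+\delta/4\le e^\epsilon\pi_{\mathcal D}(S)+\delta .$$

The mechanism is therefore $(\epsilon,\delta)$-DP, which completes the proof. ∎
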